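# The Sample Complexity of Information Privacy under Bounded Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information privacy model of Wu, Xia and He requires an output to reveal at most $\epsilon$ nats about each record to every adversary whose prior has enough entropy. We measure this entropy against the prior's own marginals, so that the adversary may hold any prior of total correlation at most $k$. We study the cost of this guarantee for finite record universes, $k\ge1$ and $\epsilon$ below an absolute constant, with accuracy measured on i.i.d. data.

For every hypothesis testing problem, the number of records needed is, up to absolute constants, $k/\epsilon$ plus the non-private sample size for error probability $e^{-k/\epsilon}$. For every estimation problem whose parameter set has a net of size $m$, it lies between the non-private sample sizes for error probabilities $e^{-\Theta(k/\epsilon)}$ and $m^{-\Theta(k/\epsilon)}$. This holds up to constant factors in size and accuracy and an additive $O((k/\epsilon)\log m)$, and neither exponent can be improved in general.

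We also show that every private mechanism can be approximately simulated, on twice as many i.i.d. records, by one from a family that composes adaptively when its members share secret randomness. The mechanisms are not claimed to be computationally efficient.

## 1 Introduction

A Bayesian privacy model has to say what the adversary may know in advance. Differential privacy [3] keeps the adversary's belief about a record nearly unchanged if he regards the records as independent. It can fail to do so for dependent records, because the rest of the dataset then carries information about that record. No useful mechanism protects against every prior [4,5], so some restriction is unavoidable.

Wu, Xia and He [1] proposed to restrict only the amount of the adversary's knowledge. His prior on $X=(X_1,\dots,X_n)$ may have any dependence structure, provided that $H(X)\ge b$. The output $Y$ must satisfy $I_\infty(X_i;Y)\le\epsilon$ or, in a weaker variant, $I(X_i;Y)\le\epsilon$.

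For their analysis they replaced this class by classes with four structural parameters. They left the control of $I(X_i;Y)$ open, and they proved group privacy and composition for one of the four parameters. A later paper [2] studies the tradeoff numerically. The underlying question is the following. *If the adversary is limited only by an information budget, what can be learned from a dataset, and how many records does it take?*

We study this question under the following assumption.

**Assumption 1.** *The adversary's prior $P$ has total correlation at most $k$, that is,*
$$\mathrm{TC}(P):=\sum_{i=1}^nH(X_i)-H(X)\le k .$$

We write $\Gamma_k$ for the set of these priors and $\mathcal X$ for the record universe. There are three reasons for this choice.

1. It is implied by the assumption of [1]. Their class $\Delta_b=\{H(X)\ge b\}$ lies in $\Gamma_k$ for $k=n\log|\mathcal X|-b$.
2. It covers all independent priors, with $k=0$. It covers one arbitrarily dependent group of $j$ records, with $k=(j-1)\log|\mathcal X|$.
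3. It lets the adversary hold any marginals and know any number of records exactly. The curator need not know these marginals, or where the dependence lies.

The answer turns out to be governed by a quantity that does not involve privacy. For testing it takes the following form.

**Corollary 1 (of Theorem 2).** *Let $\mathcal Q_0,\mathcal Q_1$ be disjoint nonempty sets of distributions on a finite universe. Let $N(\delta)$ be the number of i.i.d. records needed to test $\mathcal Q_0$ against $\mathcal Q_1$ with error at most $\delta$, without privacy. Let $k\ge1$, and let $\epsilon>0$ be at most a suitable absolute constant. Then the number of records needed by a test with error at most $1/4$ and with $\max_iI(X_i;Y)\le\epsilon$ for all priors in $\Gamma_k$ is*
$$\Theta\big(N(e^{-k/\epsilon})+k/\epsilon\big).$$
*The implied constants are absolute.*

This can be much less than $k/\epsilon$ times the ordinary sample size. For uniformity testing on a large universe, the factor is only $\sqrt{k/\epsilon}$.

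### 1.1 Contribution and Outline

1. We bound the private sample complexity of estimation from both sides by non-private sample complexities (Theorem 2). The bounds match for all tests. For a variant that protects fair one-bit secrets, they also match for all bounded real parameters, up to constants in the accuracy and the error exponent.
2. We introduce *smooth mechanisms* (Section 3.3). In their strong form, their leakage about a group $S$ grows with the sum $|S|+k$ (Theorem 3).
3. We show that smooth mechanisms compose, and that every private mechanism can be replaced by a smooth one on twice as many records (Theorems 4 and 5). The replacement costs a constant factor in the leakage of one-bit secrets and a logarithmic factor in the leakage of a record.

Section 2 collects the tools, and Section 3 presents the model. Section 4 proves the privacy-utility tradeoff. Sections 5 and 6 treat group privacy and composition. Section 7 discusses related works, and Section 8 concludes.

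## 2 Preliminaries

### 2.1 The Setting

Logarithms are natural. The universe $\mathcal X$ is finite and $|\mathcal X|\ge2$. We write $\mathbb P(A)$ for the set of distributions on $A$.

A *mechanism* on $n$ records is a map $\mathcal M:\mathcal X^n\to\mathbb P(\mathcal R_0)$ with $\mathcal R_0$ finite. Its output law under the prior $P$ is $P\mathcal M$. Any secret $B$ is assumed to affect the output only through $X$.

We use the relative entropy $D$, the total variation distance $\mathrm{TV}$, and the Hellinger distance $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. Both $D$ and $h^2$ are jointly convex and do not increase under processing. The *affinity* $\sum\sqrt{QQ'}=1-h^2/2$ is multiplicative over products. Also
$$\mathrm{TV}\le h,\qquad h^2\le2\,\mathrm{TV},\qquad h^2\le D .$$

We identify $p=(p_1,\dots,p_n)\in\Pi_n:=\mathbb P(\mathcal X)^n$ with the corresponding product distribution, and set
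$$\rho(p,q)^2=\sum_{j=1}^nh(p_j,q_j)^2 .$$
Taking square roots embeds $(\Pi_n,\rho)$ isometrically in a Euclidean space. Recall that $\mathrm{TC}(P)=\min_{q\in\Pi_n}D(P\|q)$, with the minimum attained at the product of the marginals.

### 2.2 Other Materials

**Lemma 1.**

1. *If $B$ is a fair bit and $Y$ has law $Q_b$ given $B=b$, then $\frac14h(Q_0,Q_1)^2\le I(B;Y)\le h(Q_0,Q_1)^2$.*
2. *$D(\nu\|\mu)\ge\frac12\sum_x(\nu(x)-\mu(x))^2/\max\{\nu(x),\mu(x)\}$.*
3. *If $Q'\le VQ$ pointwise, then $D(Q'\|Q)\le(2+\log V)\,h(Q',Q)^2$.*

*Proof.* In claim 1, $I(B;Y)$ is the average of $D(Q_b\|(Q_0+Q_1)/2)$. The lower bound follows from $h^2\le D$ and the triangle inequality. The bound $D\le\chi^2$ gives
$$I(B;Y)\le\sum\frac{(Q_0-Q_1)^2}{2(Q_0+Q_1)}\le h(Q_0,Q_1)^2 .$$
Claims 2 and 3 are standard (see [23] for the latter). They follow from
$$\frac{(x-1)^2}{2\max\{x,1\}}\le x\log x-x+1\le(2+\log\max\{x,1\})(\sqrt x-1)^2 .\qquad\square$$

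The next lemma removes an additive error from a Lipschitz condition. It uses Kirszbraun's theorem [18]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**Lemma 2 (Extension).** *Let $\emptyset\ne Z\subseteq\Pi_n$ and $\beta,L>0$. Let $Q:Z\to\mathbb P(\mathcal R_0)$ satisfy $h(Q(p),Q(q))\le\beta+L\rho(p,q)$. Then there is $G:\Pi_n\to\mathbb P(\mathcal R_0)$ such that*
$$h(G(p),G(q))\le4L\rho(p,q)\ \text{ on }\Pi_n,\qquad h(G(p),Q(p))\le8\beta\ \text{ on }Z .$$

*Proof.* Let $Z_0\subseteq Z$ be a maximal set whose points are at least $\beta/L$ apart. The map $\sqrt Q$ is $2L$-Lipschitz on $Z_0$. Extend it to a $2L$-Lipschitz map $\Psi:\Pi_n\to\mathbb R^{\mathcal R_0}$. Comparing with a nearest point of $Z_0$ gives $\|\Psi-\sqrt Q\|\le4\beta$ on $Z$.

The map $v\mapsto(v,1-\|v\|)$ is $\sqrt2$-Lipschitz, and its values have norm at least $1/\sqrt2$. Normalizing them gives a $2$-Lipschitz map $F$ into the unit sphere, with $F(v)=(v,0)$ for unit vectors $v$.

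Define $G(p)$ by squaring the coordinates of $F(\Psi(p))$ and moving the mass of the extra coordinate to a fixed output. These two operations do not increase distances, and they send $(\sqrt{Q(p)},0)$ to $Q(p)$. $\square$

The last lemma acts as a Gaussian mechanism for an arbitrary function with finitely many values. It does not depend on the dimension. The standard analysis of the exponential mechanism would give $\log^2m$ in place of $\log m$.

**Lemma 3 (Smoothing).** *Let $Z$ be a nonempty subset of a Euclidean space. Let $a$ be a function on $Z$ with at most $m$ values, where $m\ge2$, and let $t>0$. There is $G:Z\to\mathbb P(a(Z))$ such that, for all $z,z'\in Z$,*
$$D(G(z)\|G(z'))\le\frac{2\log m}{t}\|z-z'\|^2,\qquad \mathbb E_{r\sim G(z)}\,\mathrm{dist}(z,a^{-1}(r))^2\le t .$$

*Proof.* Each constraint defines a closed subset of the compact space $\mathbb P(a(Z))^Z$. So it suffices to satisfy the constraints on each finite set $F\subseteq Z$, up to a factor arbitrarily close to $1$. We may assume $|F|\ge2$.

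Write $J(Q,Q')=D(Q\|Q')+D(Q'\|Q)$. Consider the convex set of maps $G$ from $F$ to distributions with full support on $a(F)$. On this set define
$$f_z(G)=\frac1t\,\mathbb E_{r\sim G(z)}\mathrm{dist}(z,a^{-1}(r))^2,\qquad f_{zz'}(G)=\frac{t\,J(G(z),G(z'))}{2\|z-z'\|^2\log m},$$
for points $z$ and unordered pairs $\{z,z'\}$ of distinct points of $F$. These functions are finite, nonnegative and convex. We must show that the infimum over $G$ of their maximum is at most $1$.

By the separating hyperplane theorem, it is enough to treat weighted sums. Given nonnegative weights $v_z,w_{zz'}$ with totals $V,W$, we need a $G$ such that
$$\sum v_zf_z(G)+\sum w_{zz'}f_{zz'}(G)\le V+W .\tag{1}$$
Since the functions are nonnegative, a small increase of the weights reduces the problem to strictly positive weights.

Set
$$\sigma(z)=\frac{v_z}{V},\qquad c_{zz'}=\frac{t\,w_{zz'}}{2W\|z-z'\|^2}.$$
Let $(\xi_\tau)$ be the continuous-time Markov chain on $F$ that starts from $\sigma$ and jumps from $z$ to $z'$ at rate $c_{zz'}/\sigma(z)$. It is irreducible, stationary and reversible. Its generator $\mathcal L$ satisfies
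$$-\langle f,\mathcal Lg\rangle_\sigma=\sum_{\{z,z'\}}c_{zz'}(f(z)-f(z'))(g(z)-g(z')).$$
Let $G_\tau(z)$ be the law of $a(\xi_\tau)$ given $\xi_0=z$. It has full support on $a(F)$ for $\tau>0$.

The operator $-\mathcal L$ is self-adjoint and nonnegative, so
$$\mathbb E(f(\xi_\tau)-f(\xi_0))^2=2\langle f,(1-e^{\tau\mathcal L})f\rangle_\sigma\le-2\tau\langle f,\mathcal Lf\rangle_\sigma .$$
Summing over the coordinate functions gives $\mathbb E\|\xi_\tau-\xi_0\|^2\le\tau t$. Hence $\sum v_zf_z(G_\tau)\le V$ for $\tau\le1$.

Now let $\Phi(\tau)=\sum_z\sigma(z)H(G_\tau(z))$. Then $\Phi(0)=0$ and $\Phi(1)\le\log m$. Since $\partial_\tau G_\tau=\mathcal LG_\tau$,
$$\Phi'(\tau)=\sum_{\{z,z'\}}c_{zz'}J(G_\tau(z),G_\tau(z'))=\frac{\log m}{W}\sum w_{zz'}f_{zz'}(G_\tau).$$
By the mean value theorem, $\Phi'(\tau)\le\log m$ for some $\tau\in(0,1)$. This $G_\tau$ satisfies (1). $\square$

## 3 The Model of Information Privacy

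**Definition 1.** *A mechanism with output $Y$ is*

- *$(k,\epsilon)$-**record-private** if $I(X_i;Y)\le\epsilon$ for every $i$ and every prior in $\Gamma_k$;*
- *$(k,\epsilon)$-**bit-private** if $I(B;Y)\le\epsilon$ for every joint law of $(B,X)$ in which $B$ is a fair bit and the law of $X$ is in $\Gamma_k$.*

The first notion is the $\epsilon$-mutual information privacy of [1] with respect to $\Gamma_k$. The second follows semantic security, since its secret may concern the whole dataset. The pointwise notion based on $I_\infty$ is treated in Corollary 3.

### 3.1 Comment on Parameter Setting

Our upper bounds apply to $\Delta_b$, because $\Delta_b\subseteq\Gamma_k$ for $k=n\log|\mathcal X|-b$. Our lower bounds concern $\Gamma_k$ and need not hold for $\Delta_b$.

The class $\Delta_b$ alone demands too little. Let $E\subseteq\mathcal X^n$ have uniform probability at most $e^{-\lambda}$. Every $P\in\Delta_b$ is within relative entropy $k$ of the uniform law, so $P(E)\le(k+\log2)/\lambda$. Publishing the whole dataset whenever it lies in $E$ therefore leaks at most $H(\mathbf 1_E)+P(E)\log|\mathcal X|$ about each record.

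Take $E$ to be the datasets whose histogram is at least a fixed distance from uniform. For fixed $\mathcal X$ we have $\lambda=\Omega(n)$, and the leakage tends to zero when $k=o(n)$. Yet every visibly non-uniform dataset is published in full. Measuring entropy against the marginals excludes this mechanism.

### 3.2 Utility Measure

An *estimation problem* consists of a nonempty family $\mathcal Q\subseteq\mathbb P(\mathcal X)$, a metric space $(\mathcal R,d)$ and a parameter $\theta:\mathcal Q\to\mathcal R$. A mechanism with outputs in $\mathcal R$ is *$(\alpha,\delta)$-accurate* if
$$\Pr_{X\sim\mu^n}[d(Y,\theta(\mu))>\alpha]\le\delta\qquad\text{for all }\mu\in\mathcal Q .$$

Let $N(\alpha,\delta)$ be the least $n\ge1$ for which such a mechanism exists, with no privacy requirement. Let $n_{\rm rec}(\alpha)$ and $n_{\rm bit}(\alpha)$ be the least $n\ge1$ for which an $(\alpha,1/4)$-accurate mechanism is $(k,\epsilon)$-record-private or $(k,\epsilon)$-bit-private, respectively. Testing is the case $\mathcal R=\{0,1\}$, $\alpha=0$.

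An *$\alpha$-net* is a finite set $\mathcal N\subseteq\mathcal R$ that has a point within $\alpha$ of every $\theta(\mu)$. Its global and local sizes are
$$m=\max\{2,|\mathcal N|\},\qquad m_{\rm loc}=\max\Big\{2,\ \max_{r\in\mathcal N}\big|\{r'\in\mathcal N:d(r,r')\le8\alpha\}\big|\Big\}.$$
If $\alpha>0$ and $\theta$ is bounded in an $\ell$-dimensional normed space, a maximal $\alpha$-separated subset of $\theta(\mathcal Q)$ has $m_{\rm loc}\le17^\ell$, by comparison of volumes.

### 3.3 Smooth Mechanisms

We replace each pair of records by a random mixture of the two. For $a,b\in\mathcal X$ and $u\in[0,1]$, let
$$\omega(a,b,u)=\sin^2(\pi u/2)\,\delta_a+\cos^2(\pi u/2)\,\delta_b .$$
For $x\in\mathcal X^{2n}$ and $u\in[0,1]^n$, let $p(x,u)=(\omega(x_{2j-1},x_{2j},u_j))_{j\le n}\in\Pi_n$.

**Definition 2.** *A **rule** is a continuous map $G:\Pi_n\to\mathbb P(\mathcal R_0)$. Its mechanism $\mathcal M_G$ on $2n$ records draws a secret uniform $U\in[0,1]^n$ and outputs a sample from $G(p(x,U))$. The rule is **$\eta$-smooth** if*
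$$h(G(p),G(q))^2\le\eta\,\rho(p,q)^2\quad\text{for all }p,q .$$
*It is **strongly $\eta$-smooth** if this holds with $D(G(p)\|G(q))$ on the left.*

The mechanisms of [1] ignore the order of the records. This can be arranged here by a secret random permutation, which preserves accuracy and all the leakage bounds below.

The random weights are there to make the following inequality true.

**Lemma 4 (Transport).** *Let $P$ be any distribution on $\mathcal X^{2n}$ and let $q\in\Pi_{2n}$. There is a coupling of $(X,U)\sim P\times\mathrm{Unif}$ and $(X',U')\sim q\times\mathrm{Unif}$ such that*
$$\mathbb E\,\rho(p(X,U),p(X',U'))^2\le7\sum_{i=1}^{2n}\mathbb E\min\{1,D(P_{X_i|X_{<i}}\|q_i)\}\le7D(P\|q).$$

*Proof.* **One record.** Let $\nu,\mu\in\mathbb P(\mathcal X)$. We couple $(A,V)\sim\nu\times\mathrm{Unif}$ with $(A',V')\sim\mu\times\mathrm{Unif}$. The cost $\Lambda$ is $(V-V')^2$ if $A=A'$, and $V^2+V'^2$ otherwise. We claim that some coupling has
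$$\mathbb E\Lambda\le\tfrac23\min\{1,D(\nu\|\mu)\}.\tag{2}$$
Any coupling has $\mathbb E\Lambda\le2/3$.

For the other bound, take a letter $x$ with $\nu(x)\ge\mu(x)$ and $\nu(x)>0$, and put $r=\mu(x)/\nu(x)$. Match $(A',V')=(x,v')$ with $(A,V)=(x,1-r(1-v'))$. This uses all the $\mu$-mass at $x$, and the $\nu$-mass at $x$ with $V\ge1-r$. It costs $\mu(x)(1-r)^2/3$.

The integral of $V^2$ over the unmatched $\nu$-mass at $x$ is $\nu(x)(1-r)^3/3$. These two quantities add up to $(\nu(x)-\mu(x))^2/(3\nu(x))$. Treat the letters with $\nu(x)<\mu(x)$ symmetrically, and match the leftover masses arbitrarily. Lemma 1(2) now gives (2).

The curve $u\mapsto\sqrt{\omega(a,b,u)}$ has speed at most $\pi/2$, and it starts at $\sqrt{\delta_b}$ for every $a$. Therefore, for every $b$,
$$\mathbb E\,h(\omega(A,b,V),\omega(A',b,V'))^2\le\tfrac{\pi^2}{2}\,\mathbb E\Lambda\le\tfrac{\pi^2}{3}\min\{1,D(\nu\|\mu)\}.$$
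Since $\omega(a,b,u)=\omega(b,a,1-u)$, the same bound applies to a change of the second letter.

**One pair.** Let $\nu\in\mathbb P(\mathcal X^2)$ have first marginal $\nu_1$, and let the target be $\mu_1\times\mu_2$. Keeping the first letter $a$ fixed, change the law of the second from $\nu(\cdot|a)$ to $\mu_2$. The resulting triple has law $\nu_1\times\mu_2\times\mathrm{Unif}$. Keeping its second letter fixed, change the law of the first from $\nu_1$ to $\mu_1$.

By the triangle inequality and $2\pi^2/3<7$, the combined coupling has mean squared Hellinger distance at most
$$7\Big(\min\{1,D(\nu_1\|\mu_1)\}+\mathbb E_{a\sim\nu_1}\min\{1,D(\nu(\cdot|a)\|\mu_2)\}\Big).$$

**All pairs.** Proceed through $j=1,\dots,n$. At step $j$, use this coupling between the $P$-conditional law of $(X_{2j-1},X_{2j})$ given $X_{<2j-1}$ and the target $q_{2j-1}\times q_{2j}$. Given the entire past, each side has its prescribed conditional law. Adding the costs proves the first inequality, and the chain rule proves the second. $\square$

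**Proposition 1.** *Let $X\sim P$ on $\mathcal X^{2n}$, let $q$ be the product of its marginals, and let $B$ be a secret with finitely many values. Put $\kappa=\mathrm{TC}(P)+I(B;X)$. If $B=X_S$ for a set $S$ of records, one may instead put $\kappa=\mathrm{TC}(P)+|S|$. The output $Y$ of $\mathcal M_G$ satisfies*
$$\mathbb E\,h(P_{Y|B},q\mathcal M_G)^2\le7\eta\kappa\quad\text{if $G$ is $\eta$-smooth,}$$
$$I(B;Y)\le7\eta\kappa\quad\text{if $G$ is strongly $\eta$-smooth.}$$

*Proof.* Apply Lemma 4 to $P_{X|B=b}$ and $q$, use joint convexity, and average over $b$. Recall also that $I(B;Y)\le\mathbb E D(P_{Y|B}\|q\mathcal M_G)$. This proves both bounds with $\kappa$ replaced by
$$\sum_i\mathbb E\min\{1,D(P_{X_i|X_{<i},B}\|q_i)\}.$$
The sum is at most $\sum_iH(X_i)-H(X|B)=\mathrm{TC}(P)+I(B;X)$.

If $B=X_S$, each term with $i\in S$ is at most $1$. The other terms add up to at most
$$\sum_{i\notin S}H(X_i)+H(X_S)-H(X)\le\mathrm{TC}(P).\qquad\square$$

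**Theorem 1.** *Let $k\ge1$.*

1. *If $G$ is strongly $\eta$-smooth, then $\mathcal M_G$ is $(k,14\eta k)$-record-private.*
2. *If $G$ is $\eta$-smooth and $v=56\eta k>0$, then $\mathcal M_G$ is $(k,v)$-bit-private. If $v\le1/2$, it is also $(k,2v\log(e|\mathcal X|/v))$-record-private.*

*Proof.* Claim 1 is Proposition 1 with $|S|=1$.

For a fair bit, Lemma 1(1) and the triangle inequality give
$$I(B;Y)\le4\,\mathbb E\,h(P_{Y|B},q\mathcal M_G)^2\le28\eta(k+\log2)\le v .$$

For a record, the triangle inequality and convexity give
$$\mathbb E\,h(P_{Y|X_i},P_Y)^2\le4\,\mathbb E\,h(P_{Y|X_i},q\mathcal M_G)^2\le v .$$
Write $\pi_a=\Pr[X_i=a]$, so that $P_{Y|X_i=a}\le P_Y/\pi_a$. By Lemma 1(3), the letters with $\pi_a\ge v/|\mathcal X|$ contribute at most $(2+\log(|\mathcal X|/v))v$ to $I(X_i;Y)$. The other letters contribute at most $\sum\pi_a\log(1/\pi_a)\le v\log(|\mathcal X|/v)$. $\square$

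## 4 Privacy-Utility Tradeoff

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $k\ge1$, $0<\epsilon\le\epsilon_0$, $K=k/\epsilon$ and $\alpha\ge0$. Consider any estimation problem on a finite universe.*

*(a) Both $n_{\rm rec}(\alpha)$ and $n_{\rm bit}(\alpha)$ are at least $\frac12N(2\alpha,e^{-cK})$. If two values of $\theta$ are more than $2\alpha$ apart, both are also at least $cK$.*

*(b) For every $\alpha$-net,*
$$n_{\rm rec}(3\alpha)\le C\big(N(\alpha,m^{-CK})+K\log m\big).$$

*(c) For every $\alpha$-net,*
$$n_{\rm bit}(3\alpha)\le C\big(N(\alpha,m_{\rm loc}^{-CK})+K\log m_{\rm loc}\big).$$

The three parts are proved in Sections 4.1 to 4.3.

### 4.1 From Privacy to Confidence

The lower bound needs only a simple adversary, resembling the man with many descendants in [1]. Let $p,q\in\Pi_n$, and let $a\ne b$ be letters. In the *star prior* for $(p,q,a,b)$, the record $X_1$ is uniform on $\{a,b\}$. The other records have law $p_2\times\dots\times p_n$ if $X_1=a$, and $q_2\times\dots\times q_n$ if $X_1=b$.

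Compare this prior with the product of its marginals. By Lemma 1(1), its total correlation is
$$\sum_{j\ge2}I(X_1;X_j)\le\rho(p,q)^2 .$$
So both notions in Definition 1 imply the hypothesis of the next lemma.

**Lemma 5.** *Let $k,\epsilon>0$. Suppose that $\mathcal M$ has $I(X_1;Y)\le\epsilon$ under every star prior with $\rho(p,q)^2\le k$. Then, for all $p,q\in\Pi_n$,*
$$h(p\mathcal M,q\mathcal M)\le4\sqrt\epsilon+8\sqrt{\epsilon/k}\;\rho(p,q).\tag{3}$$

*Proof.* First let $\rho(p,q)^2\le k$. Write $p^a$ for $p$ with its first factor replaced by $\delta_a$. Lemma 1(1) gives $h(p^a\mathcal M,q^b\mathcal M)\le2\sqrt\epsilon$ for $a\ne b$.

For $a=b$, pass through $q^{b'}\mathcal M$ with $b'\ne a$, and use the hypothesis for the pair $(q,q)$ as well. This gives the bound $4\sqrt\epsilon$. By convexity, $h(p\mathcal M,q\mathcal M)\le4\sqrt\epsilon$.

In general, move each $\sqrt{p_j}$ to $\sqrt{q_j}$ along a great circle at constant speed. This is a path in $\Pi_n$ of length at most $2\rho(p,q)$. Cut it into at most $1+2\rho(p,q)/\sqrt k$ pieces of length at most $\sqrt k$, and apply the triangle inequality. $\square$

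*Proof of Theorem 2(a).* We use only the hypothesis of Lemma 5 and $4\sqrt\epsilon\le1/8$. Let $\mathcal M$ be $(\alpha,1/4)$-accurate on $n$ records. Let $\mathcal M'$ be the mechanism on $2n$ records given by the rule $p\mapsto p\mathcal M$. It chooses one record at random from each pair and runs $\mathcal M$. Hence $\mu^{2n}\mathcal M'=\mu^n\mathcal M$.

Fix $\mu\in\mathcal Q$, and let $f(x)$ be the probability that $\mathcal M'(x)$ is within $\alpha$ of $\theta(\mu)$. The mean of $f$ under $\mu^{2n}$ is at least $3/4$. Let $\delta=\mu^{2n}(f\le1/2)$ and suppose $\delta>0$.

Let $P$ be $\mu^{2n}$ conditioned on $f\le1/2$. Then $D(P\|\mu^{2n})=\log(1/\delta)$. Lemma 4, inequality (3) and $\mathrm{TV}\le h$ give
$$\frac14\le\mathbb E_{\mu^{2n}}f-\mathbb E_Pf\le\frac18+8\sqrt{7\log(1/\delta)/K}.$$
Thus $\delta\le e^{-cK}$.

On input $x$, now output any point of $\mathcal R$ whose closed $\alpha$-ball has probability more than $1/2$ under $\mathcal M'(x)$. If there is none, output an arbitrary point. When $f(x)>1/2$, the point $\theta(\mu)$ qualifies, and any two qualifying balls intersect. This estimator is therefore $(2\alpha,e^{-cK})$-accurate on $2n$ records.

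Finally, suppose that $d(\theta(\mu),\theta(\nu))>2\alpha$. Then $\mathrm{TV}(\mu^n\mathcal M,\nu^n\mathcal M)\ge1/2$, while $\rho(\mu^n,\nu^n)^2\le2n$. So (3) gives $n\ge cK$. $\square$

### 4.2 From Confidence to Privacy

A high-confidence estimator need not be stable in any sense. We use it only to show that typical datasets with different parameters are far apart in $\Pi_n$.

Fix $\lambda\ge3$. We may assume that $N=N(\alpha,e^{-2\lambda})$ is finite. Let $\mathcal A$ be an estimator attaining it, and put
$$n=\lceil4N+16\lambda\rceil,\qquad s=\sqrt\lambda/3 .$$

For $p\in\Pi_n$, consider the following experiment. Draw independent $W_j\sim(p_j+\delta_\bot)/2$, where $\bot$ is an empty record. If at least $N$ of them are nonempty, run $\mathcal A$ on the first $N$ nonempty ones. Otherwise report failure.

Let $E_\mu$ be the event that the experiment returns a point within $\alpha$ of $\theta(\mu)$. Define
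$$Z_\mu=\{p\in\Pi_n:\Pr\nolimits_p[E_\mu]\ge1-e^{-\lambda}\}.$$

**Lemma 6.** *Let $\mu,\nu\in\mathcal Q$.*

1. *If $X\sim\mu^{2n}$, then $p(X,U)\in Z_\mu$ with probability at least $0.9$.*
2. *If $p\in Z_\mu$, $q\in Z_\nu$ and $\rho(p,q)\le2s$, then $d(\theta(\mu),\theta(\nu))\le2\alpha$.*

*Proof.* After averaging over $X$ and $U$, the $W_j$ are i.i.d. with law $(\mu+\delta_\bot)/2$. By Hoeffding's inequality, fewer than $N$ are nonempty with probability at most $e^{-n/8}\le e^{-2\lambda}$. So $E_\mu$ fails with probability at most $2e^{-2\lambda}$. Markov's inequality gives claim 1, since $2e^{-\lambda}<0.1$.

For claim 2, suppose that the parameters are more than $2\alpha$ apart. Then $E_\mu$ and $E_\nu$ are disjoint. Split the affinity of the two outcome laws over $E_\mu$ and its complement. By Cauchy–Schwarz it is at most $2e^{-\lambda/2}$.

By data processing, this affinity is at least that of the two laws of $(W_1,\dots,W_n)$, which is
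$$\prod_j\big(1-h(p_j,q_j)^2/4\big)\ge e^{-\rho(p,q)^2/2}.$$
Here we used $1-y\ge e^{-2y}$ on $[0,1/2]$. Hence $\rho(p,q)^2\ge\lambda-2\log2\ge\lambda/2>4s^2$, a contradiction. $\square$

Define a labeling $a:\Pi_n\to\mathcal N$ as follows. If some $Z_\mu$ has a point within distance $s$ of $p$, choose one such $\mu$, and let $a(p)$ be a net point within $\alpha$ of $\theta(\mu)$. Otherwise choose $a(p)$ arbitrarily. Lemma 6(2) gives
$$q\in Z_\nu\ \text{ and }\ \rho(p,q)\le s\quad\Longrightarrow\quad d(a(p),\theta(\nu))\le3\alpha .\tag{4}$$

**Proposition 2.** *There is a strongly $(360\log m/\lambda)$-smooth rule on $\Pi_n$ whose mechanism is $(3\alpha,0.15)$-accurate.*

*Proof.* Apply Lemma 3 to $a$ with $t=s^2/20$. The resulting rule $G$ has smoothness constant $2\log m/t=360\log m/\lambda$.

Let $q\in Z_\nu$ and $r\sim G(q)$. By Markov's inequality, $\mathrm{dist}(q,a^{-1}(r))<s$ with probability at least $0.95$. In that case $d(r,\theta(\nu))\le3\alpha$ by (4). With Lemma 6(1), the success probability is at least $0.9\cdot0.95>0.85$. $\square$

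*Proof of Theorem 2(b).* Take $\lambda=5040K\log m$ in Proposition 2 and apply Theorem 1(1). $\square$

### 4.3 The Local Size of the Net

*Proof of Theorem 2(c).* Keep the notation of Section 4.2. Color $\mathcal N$ greedily with $m_{\rm loc}$ colors, so that distinct points within $8\alpha$ of each other get different colors.

Call a color *$\mu$-good* if it belongs to a net point within $3\alpha$ of $\theta(\mu)$. That point is then unique. If $d(\theta(\mu),\theta(\nu))\le2\alpha$ and a color is both $\mu$-good and $\nu$-good, the two associated points are within $8\alpha$, so they coincide.

Put $\beta=1/200$. Apply Lemma 3 to the color of $a(p)$, with $t=\beta^2s^2$. We obtain a rule $G_0$ that outputs colors and satisfies
$$h(G_0(p),G_0(q))\le L\rho(p,q),\qquad L=\frac{\sqrt{2\log m_{\rm loc}}}{\beta s}.$$
By (4) and Markov's inequality, if $p\in Z_\mu$, then a sample from $G_0(p)$ is $\mu$-good with probability at least $1-\beta^2$.

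Let $Z=\bigcup_\mu Z_\mu$. For each $p\in Z$, fix $\mu_p$ with $p\in Z_{\mu_p}$. Let $\varphi_p$ send each $\mu_p$-good color to its net point, and every other color to a fixed net point. Let $Q(p)$ be the image of $G_0(p)$ under $\varphi_p$.

Take $p,q\in Z$ with $\rho=\rho(p,q)\le s$. By Lemma 6(2), $\varphi_p$ and $\varphi_q$ agree on the colors that are good for both $\mu_p$ and $\mu_q$.

Under $G_0(q)$, a color fails to be $\mu_q$-good with probability at most $\beta^2$. It fails to be $\mu_p$-good with probability at most $(\beta+L\rho)^2$, because the square root of the probability of an event is $1$-Lipschitz for $h$. Using $h^2\le2\,\mathrm{TV}$, we get
$$h(Q(p),Q(q))\le L\rho+\sqrt{2\big(\beta^2+(\beta+L\rho)^2\big)}\le2\beta+3L\rho .$$
The last bound also holds when $\rho>s$, since then $3L\rho>\sqrt2$.

Lemma 2 now gives a $144L^2$-smooth rule $G$ on all of $\Pi_n$ with $h(G,Q)\le16\beta$ on $Z$.

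Let $p\in Z_\mu$. Lemma 6(2) gives $d(\theta(\mu),\theta(\mu_p))\le2\alpha$. With probability at least $1-2\beta^2$ the color is good for both $\mu$ and $\mu_p$, and then its image is within $3\alpha$ of $\theta(\mu)$. So $\mathcal M_G$ succeeds with probability at least $0.9(1-2\beta^2-16\beta)>3/4$.

Finally, $144L^2=O(\log m_{\rm loc}/\lambda)$. Take $\lambda$ to be a large constant times $K\log m_{\rm loc}$, and apply Theorem 1(2). $\square$

### 4.4 Discussion

Throughout this section, $k\ge1$, $\epsilon\le\epsilon_0$ and $K=k/\epsilon$.

*Proof of Corollary 1.* Apply Theorem 2 with $\alpha=0$ and $m=m_{\rm loc}=2$. It remains to remove the constants from the exponents. For $\delta\le1/16$, a majority vote over $4j+1$ independent runs has error at most $2^{4j+1}\delta^{2j+1}\le\delta^j$. So $N(\delta^j)\le(4j+1)N(\delta)$. We choose $\epsilon_0$ so small that $e^{-cK}\le1/16$. $\square$

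The same proof applies to bit privacy. For a bounded real parameter and $\alpha>0$ we may take $m_{\rm loc}\le17$, so that
$$\tfrac12N(6\alpha,e^{-cK})\le n_{\rm bit}(3\alpha)\le C\big(N(\alpha,e^{-CK})+K\big).$$

Known high-confidence bounds now become optimal privacy bounds.

**Corollary 2.** *Under either privacy notion, the sample complexities for testing a property against distributions at total variation distance at least $\zeta$ from it are as follows, where $\zeta$ is at most a small constant.*

- *Uniformity on $\ell\ge2$ letters: $\Theta\big((\sqrt{\ell K}+K)/\zeta^2\big)$.*
- *Independence on $\ell_1\times\ell_2$ letters, with $\ell_1\ge\ell_2\ge2$:*
$$\Theta\big(\ell_1^{2/3}\ell_2^{1/3}K^{1/3}/\zeta^{4/3}+(\sqrt{\ell_1\ell_2K}+K)/\zeta^2\big).$$

*Proof.* By [16] and [17, Theorem 1.3], these expressions give $N(\delta)$ when $K$ is replaced by $\log(1/\delta)$. Apply Corollary 1. $\square$

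Tests show that the exponent in Theorem 2(a) is optimal in general. The next example does the same for parts (b) and (c).

**Proposition 3.** *Consider learning an arbitrary distribution on an even number $\ell$ of letters, in total variation distance, with $0<\alpha\le1/32$. Then $n_{\rm bit}(\alpha)=\Theta(\ell K/\alpha^2)$ and $n_{\rm rec}(\alpha)=\Omega(\ell K/\alpha^2)$.*

*Proof.* The empirical distribution gives $N(\alpha,\delta)=O((\ell+\log(1/\delta))/\alpha^2)$. The upper bound follows from Theorem 2(c) and $m_{\rm loc}\le17^\ell$.

For the lower bound, put $\gamma=32\alpha$. For $v\in\{\pm1\}^{\ell/2}$, let $\mu_v$ give masses $(1\pm\gamma v_j)/\ell$ to the letters $2j-1$ and $2j$. Then $\mathrm{TV}(\mu_v,\mu_{v'})$ is $2\gamma/\ell$ times the Hamming distance between $v$ and $v'$.

Round the output of an accurate mechanism to the nearest $\mu_v$. The expected Hamming error is at most $\ell/32+\ell/8$. By Assouad's lemma [25, Theorem 2.12], it is at least $(\ell/4)(1-\tau)$ for some $v$. Here $\tau$ is the largest total variation distance between the output laws of two neighboring sign vectors. So $\tau\ge3/8$.

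Neighbors satisfy $\rho(\mu_v^n,\mu_{v'}^n)^2\le4n\gamma^2/\ell$. Inequality (3) now gives $n=\Omega(\ell K/\gamma^2)$. $\square$

In this example we may take $\log m=O(\ell\log(1/\alpha))$. For small fixed $\alpha$ and large $K$, the additive term $K\log m$ is too small to account for the lower bound. The error exponent in Theorem 2(b) must then be of order $K\log m$, and likewise in part (c).

For tests, the characterization extends to the pointwise leakage
$$I_\infty(X_i;Y)=\max_{a,r}\log\frac{\Pr[Y=r\mid X_i=a]}{\Pr[Y=r]}$$
of [1], provided that the assumption is also made pointwise. Let $\Gamma_k^\infty$ consist of the priors with the following property. For each $i$, there is a product law $q$ on the other records $X_{(i)}$ such that $D(P_{X_{(i)}|X_i=a}\|q)\le k$ for every $a$ of positive probability.

**Corollary 3.** *Let $k\ge1$, and let $\gamma>0$ be at most a suitable absolute constant. In the setting of Corollary 1, a test with error at most $1/4$ and with $\max_iI_\infty(X_i;Y)\le\gamma$ on $\Gamma_k^\infty$ needs $\Theta(N(e^{-k/\gamma^2})+k/\gamma^2)$ records.*

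*Proof.* Take the $\eta$-smooth test from Proposition 2, and flip its answer with probability $1/10$. Its error is at most $0.22$, and each answer has probability at least $1/10$.

Extend $q$ by any $i$th factor. By Lemma 4, every $P_{Y|X_i=a}$ is within Hellinger distance $\sqrt{7\eta(k+1)}$ of the output law under $q$. Hence $I_\infty(X_i;Y)\le20\sqrt{14\eta k}$. Taking $\lambda$ to be a large constant times $k/\gamma^2$ gives the upper bound.

Conversely, a star prior with $\rho(p,q)^2\le k/8$ lies in $\Gamma_k^\infty$. Indeed, given any one record, the divergence of the others from the product of their unconditional marginals is at most $\log2+2\rho(p,q)^2\le k$.

Since $X_1$ is a fair bit, $I_\infty(X_1;Y)\le\gamma$ forces all the ratios $P_{Y|X_1}/P_Y$ to be within $e^\gamma-1$ of $1$. So $I(X_1;Y)\le(e^\gamma-1)^2\le4\gamma^2$. The proof of Theorem 2(a) therefore applies with parameters $(k/8,4\gamma^2)$. Constants in the exponents are removed as in Corollary 1. $\square$

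## 5 Group Privacy

The size of a group and the adversary's correlation enter the leakage additively.

**Theorem 3.** *Let $G$ be strongly $\eta$-smooth, and let $Y$ be the output of $\mathcal M_G$. For every prior, every set $S$ of records and every discrete side information $V$,*
$$I(X_S;Y\mid V)\le7\eta\big(|S|+\mathbb E\,\mathrm{TC}(P_{X|V})\big).$$
*In particular, under every prior in $\Gamma_k$, the mechanism of Theorem 2(b) leaks at most $\epsilon(|S|+k)/(2k)$ about $X_S$.*

*Proof.* Apply Proposition 1 given each value of $V$, and average. The mechanism of Theorem 2(b) has $14\eta k=\epsilon$. $\square$

Thus groups of up to $k$ records keep the guarantee $\epsilon$. Taking $V$ to be an unknown population parameter shows how little an adversary learns about a group beyond that parameter.

Strongly smooth mechanisms also tolerate local dependence, even when the total correlation is large. Suppose that the records form independent families of size at most $g$. We can couple $P_{X|X_i=a}$ with $P$ by changing one family and keeping $U$ fixed. This gives $\rho^2\le2g$, so convexity yields $I(X_i;Y)\le2\eta g$.

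## 6 Composition Privacy

### 6.1 The Basic Composition Privacy

The curator draws $U$ once, keeps it secret, and uses it for all queries. The remaining randomness is independent from query to query.

**Theorem 4.** *Let $G_1,\dots,G_T$ be rules on $\Pi_n$, each of which may depend on the previous outputs. Suppose that $G_j$ is $\eta_j$-smooth for every history. When they are run with a common $U$, the transcript is the output of a $(\sum_j\eta_j)$-smooth rule. The same holds for strong smoothness.*

*Proof.* Compare the laws of the transcript at $p$ and $q$, and write $\rho=\rho(p,q)$. For strong smoothness, use the chain rule for $D$. For smoothness, sum over the outputs from last to first. The affinity of the two laws is at least
$$\prod_j(1-\eta_j\rho^2/2)_+\ge1-\sum_j\eta_j\rho^2/2 .\qquad\square$$

By Theorem 1(1), the leakage budgets of the mechanisms from Theorem 2(b) therefore add, with no loss, when they are run on the same records in this way.

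Restricting the curator to smooth mechanisms loses little, whatever the task.

**Theorem 5 (Normal Form).** *Let $k,\epsilon>0$, and let $\mathcal M$ be any $(k,\epsilon)$-record-private or $(k,\epsilon)$-bit-private mechanism on $n$ records. There is a $(1024\,\epsilon/k)$-smooth rule $G$ such that*
$$h(\mu^{2n}\mathcal M_G,\ \mu^n\mathcal M)\le32\sqrt\epsilon\qquad\text{for every }\mu\in\mathbb P(\mathcal X).$$

*Proof.* By Lemma 5, we may apply Lemma 2 to $Q(p)=p\mathcal M$ with $\beta=4\sqrt\epsilon$ and $L=8\sqrt{\epsilon/k}$. This gives the stated smoothness, and $h(G(p),p\mathcal M)\le32\sqrt\epsilon$ for all $p$.

Average over $p=p(X,U)$ with $X\sim\mu^{2n}$. The average of $p\mathcal M$ is $\mu^n\mathcal M$, so convexity finishes the proof. $\square$

**Corollary 4.** *Let $k\ge1$. Consider an adaptively chosen sequence of mechanisms on $n$ records, the $j$th of which is $(k,\epsilon_j)$-private in either sense, with the $\epsilon_j$ fixed in advance. Replace each by its normal form, and run these on $2n$ records with a common $U$. Put $v=2^{16}\sum_j\epsilon_j$.*

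*The transcript is $(k,v)$-bit-private. If $v\le1/2$, it is also $(k,2v\log(e|\mathcal X|/v))$-record-private.*

*Proof.* Combine Theorems 5, 4 and 1(2), noting that $56\cdot1024\le2^{16}$. $\square$

The simulation guarantee in Theorem 5 is for each fixed mechanism. We make no claim about the accuracy of adaptively chosen queries, or about composing arbitrary private mechanisms without the replacement.

### 6.2 The General Composition Privacy

Suppose that the same individuals appear in several datasets, as in [1, Section 6.2]. Regard each record as a tuple with one component per dataset, and impose Assumption 1 on these tuples. The components of one tuple may depend on each other arbitrarily.

Passing to a component does not increase Hellinger distance. So a rule that is smooth, or strongly smooth, for one dataset has the same property for the tuples. Theorem 4 and Corollary 4 therefore apply across datasets, provided that the curators use the same pairing and the same secret $U$.

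## 7 Other Related Works

The closest works are [1,2], discussed in Section 1. Definition 1 follows the Pufferfish approach [5] of protecting secrets against a class of priors. Ghosh and Kleinberg [6] bound the inferential leakage of differentially private mechanisms under structural conditions on the prior. The Wasserstein mechanism [7] and its Rényi version [8] calibrate additive noise by coupling conditional priors, an idea that we also use. Composition for Pufferfish privacy is studied in [9].

Protecting all predicates of a high-entropy input is the idea of entropic security [10]. Zero-knowledge privacy [11] handles correlation by comparison with aggregate information, such as a random subsample. We know of no earlier characterization of the sample complexity of general composite testing for a class of correlated priors.

For differential privacy, Canonne et al. [14] characterize the optimal tests of two simple hypotheses. The reductions from robustness to privacy [12,13] are the nearest analogue of Theorem 2. They use Hamming distance and the exponential mechanism, where we use $\rho$ and Lemma 3.

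Rates of the form in Corollary 2 also occur in replicable testing [15], with $K$ replaced by the inverse square of the replicability parameter. The chaining in Lemma 5 resembles the lower bound method of that paper.

Several proof ideas are classical. Lemma 4 uses Marton's sequential coupling [21] and is a relative of Talagrand's transportation inequality [22]. In Lemma 3, the duality with reversible Markov chains and the bound on their displacement in Euclidean space go back to Ball [19]. Controlling differences of transition probabilities by entropy growth follows [20]. Lipschitz extension has been used in differential privacy since at least [24].

## 8 Conclusion

An information budget on the adversary, with no structural assumption, is enough to support a quantitative theory of Bayesian privacy. For finite universes, $k\ge1$ and small $\epsilon$, the cost of testing is determined up to constants by the non-private problem at error $e^{-k/\epsilon}$. Estimation needs at most an additional factor $\log m$ in the exponent, and some problems do need it. Every private mechanism has a composable approximation on twice as many records.

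The theory also shows where the assumption stops being useful. By Theorem 2(a), a nontrivial problem cannot be solved unless $k=O(\epsilon n)$.

Three problems remain. The first is to find efficient versions of Lemmas 2 and 3 for natural tasks. The second is to locate each high-dimensional estimation problem exactly between the two bounds of Theorem 2. The third is to decide whether the logarithmic factor for record privacy in Corollary 4 can be removed.
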